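# Sharp Anchor Times for the Population Objective of Discrete Beckmann Transport Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Beckmann Transport Models learn a one-step map from noise to text. Their objective combines a stop-gradient transport loss with a cross-entropy anchor of weight $\lambda$, applied after a time $t_A$. Tang and Wang place the optimal anchor time at a phase transition $t^\star$ of the interpolant. We determine how early the anchor can start at the population level, assuming unrestricted maps, the linear interpolant, independent Gaussian noise, positive token marginals and a large vocabulary $V$.

The objective has a unique stationary map. If $t_A>1-1/(2\lambda)$, its argmax samples any language of length $L$ in one step, up to total variation $e^{-\Omega(VL)}$. Below this threshold, there are languages of long sequences on which it nearly always returns one sequence of probability zero.

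When $V\to\infty$ with the noise scaled to keep $t^\star$ fixed, we compute the map's confidence at a typical position, for every language. It follows that refinement with confidence threshold $\kappa$ has vanishing worst-case per-token error if $t_A>t^\star-(1-\kappa)^2/\lambda$. Below this threshold the error is asymptotically at least $1/4$, because refinement deletes rare tokens.

## 1 Introduction

Beckmann Transport Models [2] generate data with the endpoint map $T$ of a time-independent flow. This map is constant along trajectories, which gives a training loss that needs no teacher. Tang and Wang [1] bring the construction to language as Discrete Beckmann Transport Models (DBTM). They add an *anchor loss*, which regresses the map onto the clean tokens at interpolation times $t>t_A$. They also add a sampler that commits confident tokens and renoises the others.

The anchor speeds up training, but $T$ is no longer stationary for the resulting objective. Tang and Wang argue that anchoring is harmless once the interpolant has revealed its token, and they compute the time $t^\star$ at which this happens for one uniformly distributed token. Their calculation does not involve the transport loss, the anchor weight or the sampler. Later work derives a balance between transport and a noisy boundary loss, but does not characterize the map that is sampled [3].

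We solve for the anchored map and find how far the anchor time can be lowered. Our **main contributions** are:

1. **The One-Step Threshold:** The squared distance from the stationary map to $T$ is at most the anchor weight accumulated along a trajectory. For large $V$, rounding removes this error when $\lambda(1-t_A)<1/2$. An example with long sequences shows that $1/2$ is optimal (Theorem 3.2).
2. **A Confidence Law for Every Language:** As $V\to\infty$ at fixed $t^\star$, a typical position commits at a time determined by one coordinate of the initial noise. Its confidence is an explicit function of that time, whatever the dependence between tokens (Theorem 4.1).
3. **The Refinement Threshold:** In the same limit, the critical anchor time for worst-case per-token error under refinement is $t^\star-(1-\kappa)^2/\lambda$ (Theorem 5.1). Below it, a second round can ruin a sampler whose one-step error is exponentially small.

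All results concern the population objective over unrestricted maps. Related work is discussed in App. A.

## 2 Preliminaries

**Languages and the Interpolant.** A *language* is a distribution $\mu_1$ on $\{e_1,\dots,e_V\}^L\subset\mathbb R^d$, where $d=VL$, under which every token has positive probability at every position. Let $M$ be its support. Draw $x_0\sim\mu_0=\mathcal N(0,\sigma^2I_d)$, $x_1\sim\mu_1$ and $t\sim\mathcal U[0,1]$ independently, and set
$$I_t=(1-t)x_0+tx_1,\qquad \rho(t)=\frac{t}{\sigma(1-t)}.$$
The phase transition time of [1] solves $\rho(t^\star)=\sqrt{2\log V}$. Superscripts index positions, and unlabelled norms are Euclidean.

**The Autonomous Flow.** Define
$$b(x)=\mathbb E[\dot I_t\mid I_t=x],\qquad D(x)=\mathbb E[x_1\mid I_t=x],$$
where the expectations also average over $t$. Let $X_s$ be the flow of $b$.

We use Proposition 1 of [2], which gives the following in our setting. For almost every $x_0$, the trajectory stays outside $M$ until a finite time $\tau$ and converges to a point $T(x_0)\in M$ as $s\uparrow\tau$. Moreover, $T(x_0)\sim\mu_1$. Integrals in $s$ are always taken along this trajectory.

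**The Anchored Objective.** Fix $\lambda>0$ and $t_A\in[0,1)$. Put $w(t)=\lambda\mathbf 1[t>t_A]$ for $t\in\mathbb R$, and call $\Lambda=\lambda(1-t_A)$ the *anchor budget*. For a map $F$ with softmax outputs, the transport and anchor losses of [1] sum to
$$\mathbb E\sum_\ell\Big[\big\|F^\ell(I_t)-\mathrm{sg}\big(F^\ell(I_t)+\dot I_t\cdot\nabla F^\ell(I_t)\big)\big\|^2-w(t)\big\langle x_1^\ell,\log F^\ell(I_t)\big\rangle\Big],\tag{1}$$
where sg is the stop-gradient. A boundary loss imposes $F=\mathrm{id}$ on $M$. As in [1, 2], we read this condition as a limit along trajectories.

**Per-Token Error.** For two laws on sequences, $\bar d$ denotes the minimum over couplings of the expected fraction of positions that differ.

## 3 The Stationary Map of the Anchored Objective

### 3.1 Existence and the Anchor Identity

Define
$$A^\ell(x)=\mathbb E[w(t)x_1^\ell\mid I_t=x],\qquad a(x)=\mathbb E[w(t)\mid I_t=x]=\sum_jA_j^\ell(x).$$
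Let $\Pi$ be the orthogonal projection onto vectors with zero sum, and divide vectors coordinatewise. The variation of (1) in a direction $H$ tangent to the simplices is
$$-\mathbb E\sum_\ell\big\langle H^\ell,\;2b\cdot\nabla F^\ell+A^\ell/F^\ell\big\rangle(I_t).$$
It vanishes for all $H$ exactly when $2b\cdot\nabla F^\ell+\Pi(A^\ell/F^\ell)=0$.

We therefore call $F$ *stationary* if, for almost every trajectory and every $\ell$, the path $f(s)=F^\ell(X_s)$ lies in the open simplex for $s<\tau$ and solves
$$2\dot f=-\Pi\big(A^\ell(X_s)/f\big),\qquad \lim_{s\uparrow\tau}f(s)=T^\ell(x_0).\tag{2}$$

> **Proposition 3.1 (Anchor identity).** There is a stationary map $F$, unique up to null sets. If $T^\ell(x_0)=e_k$, then
> $$\|F^\ell(x_0)-e_k\|^2=\int_0^\tau\Big(a-\frac{A_k^\ell}{F_k^\ell}\Big)ds\le\int_0^\tau(a-A_k^\ell)\,ds.\tag{3}$$
> Every $C^1$ map $G$ from $\mathbb R^d$ into the open simplices, with residual $R^\ell=2b\cdot\nabla G^\ell+\Pi(A^\ell/G^\ell)$, satisfies
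> $$\mathbb E\|G^\ell(x_0)-F^\ell(x_0)\|\le\tfrac12\mathbb E\|R^\ell(I_t)\|+\mathbb E\|G^\ell(x_1)-x_1^\ell\|.$$

The proof is in App. C.1. The last inequality shows that any smooth map with small residual and small boundary error is close to $F$.

### 3.2 The Critical Anchor Time for One Step

A point of the simplex at squared distance less than $1/2$ from $e_k$ has argmax $k$. By (3), the anchor must therefore spend a weight of at least $1/2$ before it changes a decoded token.

> **Theorem 3.2 (One-step threshold).** Let $\hat x$ be the positionwise argmax of $F(x_0)$.
>
> (i) **Exactness.** Suppose $2/V\le\delta<1$ and $\Lambda_\delta:=\frac{1+\delta}{1-\delta}\Lambda<\frac12$. For every language and every $\sigma>0$,
> $$\mathrm{TV}(\mathrm{Law}(\hat x),\mu_1)\le\Pr[\hat x\ne T(x_0)]\le\frac{2\lambda}{1/2-\Lambda_\delta}\,e^{-\delta^2VL/(16\pi)}.$$
>
> (ii) **Collapse.** Fix $\lambda$ and $t_A$ with $\Lambda>\frac12$. Consider the language obtained from $(e_1,\dots,e_1)$ by replacing one uniformly chosen position with a uniformly chosen other token. If $V,L\to\infty$ with $\sigma^2\log L\to\infty$, for example at fixed $\sigma$, then
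> $$\Pr[\hat x=(e_1,\dots,e_1)]\to1.$$
> In particular, the total variation error tends to $1$.

The proof is in App. C.2. The critical anchor time for worst-case total variation is thus $1-1/(2\lambda)$, which does not involve $t^\star$. At $\lambda=1$, the anchor may start at any time after $1/2$. When $\lambda(1-t^\star)>1/2$, even $t^\star$ is too early for sufficiently long sequences.

## 4 Commitment and Confidence

Although the argmax of $F$ may be exact, its confidence is affected by the anchor. In Sections 4 and 5 we fix $t^\star\in(0,1)$, $\lambda$ and $t_A$, and take
$$V\to\infty,\qquad \sigma\sqrt{2\log V}=\frac{t^\star}{1-t^\star}.\tag{4}$$
This scaling keeps the phase transition inside the time interval. At fixed $\sigma$, it would drift to $1$.

For a position $\ell$ with $T^\ell(x_0)=e_k$, define the *commitment time*
$$r_\ell=\frac{u_\ell}{1+u_\ell},\qquad u_\ell=(x_{0,k}^\ell)_+.$$
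At this time the decaying noise coordinate $(1-s)u_\ell$ meets the signal level $s$. A union bound gives
$$\Pr[r_\ell>t^\star]\le V\Pr\big[\mathcal N(0,1)>\sqrt{2\log V}\big]\to0.\tag{5}$$

> **Theorem 4.1 (Confidence law).** Let $\ell$ be a uniformly random position. Under (4), uniformly over all lengths and languages:
>
> (i) **Commitment.**
> $$\mathbb E\int_0^\tau\big\|D^\ell(X_s)-\mathbf 1[s>r_\ell]\,T^\ell(x_0)\big\|^2ds\to0.$$
>
> (ii) **Confidence.**
> $$\mathbb E\Big\|F^\ell(x_0)-\Big(1-\sqrt{\lambda(r_\ell-t_A)_+}\Big)_+T^\ell(x_0)\Big\|\to0.$$

The proof is in App. C.3. Before $r_\ell$, the anchor pulls toward a distribution spread over many tokens. This drains probability from the correct token without creating a competitor.

The main difficulty is to exclude a denoiser that favors a wrong token for part of the trajectory. The flow is deterministic, so the martingale property of posteriors does not apply. We show instead, through an information inequality, that the correct token already accounts for almost all of the denoiser's squared norm.

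By (5), the one-step argmax has vanishing per-token error whenever $\lambda(t^\star-t_A)<1$. At $\lambda=1$, this allows anchoring over the whole interval.

> **Corollary 4.2 (Confidence measures frequency).** Let $\mu_1=p^{\otimes L}$, and define $t_j$ by $\rho(t_j)^2=2\log(1/p_j)$. Write $T^\ell(x_0)=e_k$. Under (4), $\mathbb E|r_\ell-t_k|\to0$, uniformly in $p$ and $L$.

The proof is in App. C.4. For uniform $p$ we have $t_k=t^\star$, which recovers the commitment time of [1].

## 5 Sampling with Refinement

**Commit Rule.** We study the confidence-based sampler of [1], with $K$ rounds and threshold $\kappa$. Let $\mathcal R_n$ be the set of positions that are uncommitted at the start of round $n$. The sampler draws fresh noise on $\mathcal R_n$ and applies the map. It commits the argmax at every position with $\max_jF^\ell_j\ge\kappa$. It also commits a *floor* consisting of the $\lceil|\mathcal R_n|/(K-n+1)\rceil$ most confident positions.

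In partial-context training, different contexts give mutually singular input laws, so their stationarity equations decouple. Each round therefore uses the stationary map of the language conditioned on the committed tokens.

> **Theorem 5.1 (Refinement threshold).** Fix $K\ge2$ and $\kappa\in(0,1)$, and assume (4). Let $\mathcal E_V$ be the supremum of $\bar d(\text{output law},\mu_1)$ over all lengths and all fully supported languages.
>
> (i) If $t_A>t^\star-(1-\kappa)^2/\lambda$, then $\mathcal E_V\to0$.
>
> (ii) If $t_A<t^\star-(1-\kappa)^2/\lambda$, then
> $$\liminf_{V\to\infty}\mathcal E_V\ge\sup_{0<q<1}\Big[(1-q)-(1-q)^{K+2-\lceil1/q\rceil}\Big].$$
> This bound is at least $1/4$ and tends to $1$ as $K\to\infty$.

The lower bound comes from a description of the output on independent tokens. In case (ii), put
$$t_c=t_A+\frac{(1-\kappa)^2}{\lambda},\qquad \alpha=\Big(\frac{t_c(1-t^\star)}{t^\star(1-t_c)}\Big)^2\in(0,1).$$

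> **Proposition 5.2 (Refinement truncates the vocabulary).** In case (ii), let $\mu_1=p^{\otimes L}$ with $L\to\infty$, and let $\mathcal H=\{j:p_j\ge V^{-\alpha}\}$. Suppose that $p(\mathcal H)\to q\in(0,1)$. Suppose also that, for some $\varepsilon>0$, the tokens with $V^{-\alpha-\varepsilon}<p_j<V^{-\alpha+\varepsilon}$ have vanishing total mass. Then
> $$\bar d\big(\text{output law},\,p(\cdot\mid\mathcal H)^{\otimes L}\big)\le(1-q)^{K+2-\lceil1/q\rceil}+o(1).$$

Both proofs are in App. C.5. As an example, give one token probability $1/2$ and spread the rest uniformly. Take $\lambda=1$, $t^\star=0.82$, $t_A=0.75$ and $\kappa=0.9$. One step samples this language with exponentially small error. After $K$ rounds, the common token fills at least a fraction $1-2^{-K}-o(1)$ of the positions in expectation.

## 6 Comparison with the Published Settings

We report no new experiments. The table evaluates the asymptotic refinement threshold at the large-vocabulary defaults of [1], all of which use $\lambda=1$.

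| Task | $t^\star$ | $\kappa$ | $t^\star-(1-\kappa)^2$ | $t_A$ used |
|---|---|---|---|---|
| LM1B | 0.820 | 0.9 | 0.810 | 0.75 |
| OpenWebText | 0.823 | 0.3 | 0.333 | 0.75 |
| TinyGSM | 0.823 | 0.8 | 0.783 | 0.82 |

**Only LM1B lies below the refinement threshold.** From 4 to 128 rounds, the entropy reported for plain DBTM falls from 4.20 to 4.03 on LM1B and changes by at most 0.02 on OpenWebText. This is consistent with Theorem 5.1, but it is not a test of it. The trained models have finite capacity and also use adaptive loss weights, minibatch couplings and a repetition penalty.

**The population objective does not explain one-step collapse at $t_A=0.6$.** Take $V=30522$, $L=128$ and $\delta=0.1$ in Theorem 3.2(i). The one-step error at $t_A=0.6$ is then below $e^{-770}$. The entropy loss observed there in [1] must come from optimization, finite data or capacity, or ingredients beyond (1).

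## 7 Conclusion

For the population objective with a large vocabulary, the anchor time can be lowered to $1-1/(2\lambda)$ for one-step sampling in total variation. Under (4), it can be lowered to $t^\star-(1-\kappa)^2/\lambda$ for refinement in per-token error. Explicit languages show that neither threshold can be improved.

We do not prove that the condition $\lambda(t^\star-t_A)<1$ for one-step per-token accuracy is necessary. Learned quality scores and refinement-in-loop training are also outside our analysis.

# Appendix

## A Related Work

**Anchored one-step maps.** Lee et al. [2] prove that the unanchored population update vanishes at $T$. Unneberg et al. [3] characterize stationarity with guidance and a clean boundary loss. They also derive the balance between transport and a noisy squared-error boundary loss, and note that their results do not characterize the resulting sampler. Anchors have been used to stabilize consistency models as well [5]. We are not aware of earlier error bounds or thresholds for the stationary map of (1).

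**Confidence-based decoding.** Agarwal et al. [4] show that low confidence of a flow map indicates a departure from the exact endpoint map. Theorem 4.1 shows that the anchor produces such a departure even at exact stationarity, on tokens that are decoded correctly. In masked diffusion, low-confidence remasking is known to sharpen token marginals (see [6] and its references), and the confidence there is a token probability by construction. The truncated law in Proposition 5.2 is that of $\epsilon$-sampling [7].

**Tools.** It is known that a high-dimensional state reveals its noise level [8, 9], and Lemma B.2 gives the pathwise form that we need. Lemma B.1 follows the classical decomposition of a current into paths [10, Ch. 4]. The construction in App. C.1 uses the standard contraction argument for convex gradient flows [11]. Lemma C.1 is in the spirit of information bounds on selected Gaussian variables [13, 14], and uses the one-hot structure to obtain the exact leading constant.

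## B Background on Autonomous Flows

Let $\nu$ be the density of $I_t$, averaged over $t$. By Gaussian decay, $\nu$, $b$, $D$ and $A^\ell$ are smooth off $M$. There we also have $\nu>0$, $A_j^\ell>0$ and $\nabla\cdot(\nu b)=\mu_0$.

### B.1 Occupation Measure

> **Lemma B.1.** For every measurable $g\ge0$,
> $$\mathbb E\int_0^\tau g(X_s)\,ds=\mathbb E\,g(I_t).\tag{6}$$
> Let $\Psi$ be Lipschitz, let $\zeta=\zeta(t,x_0,x_1)$ be integrable, and put $\bar\zeta(x)=\mathbb E[\zeta\mid I_t=x]$. Then
> $$\mathbb E\int_0^\tau\Big(\bar\zeta(X_s)+\tfrac{d}{ds}\Psi(X_s)\Big)_+ds\le\mathbb E\Big(\zeta+\tfrac{d}{dt}\Psi(I_t)\Big)_+.\tag{7}$$

*Proof.* The substitution $v=1/(1-t)$ gives
$$\nu(x)b(x)=\sum_{y\in M}\mu_1(y)(y-x)\int_1^\infty v^{d-1}\mu_0\big(y+v(x-y)\big)\,dv.$$
Near $y\in M$, the term indexed by $y$ has norm of order $\|x-y\|^{1-d}$, and the other terms are bounded. Hence $\langle b(x),y-x\rangle>0$ on a punctured ball of some radius $\varepsilon$ about $y$.

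Let $\mathcal J_s=\det\nabla X_s$. Liouville's formula gives $\frac d{ds}[\nu(X_s)\mathcal J_s]=\mu_0(X_s)\mathcal J_s$. Write $\tau_-(x)\le\infty$ for the backward lifetime of $x$. By a change of variables, the occupation density of the flow is
$$\tilde\nu(x)=\int_0^{\tau_-}\mu_0(X_{-s}x)\,\mathcal J_{-s}(x)\,ds=\nu(x)-\omega(x),$$
where $\omega(x)=\lim_{s\uparrow\tau_-}\nu(X_{-s}x)\mathcal J_{-s}(x)\ge0$. This limit satisfies $\omega(X_sx)\mathcal J_s(x)=\omega(x)$.

Let $\phi\in C_c^1(\mathbb R^d)$. Since $T(x_0)\sim\mu_1$, the integrals of $b\cdot\nabla\phi$ against $\nu$ and against $\tilde\nu$ both equal $\mathbb E\phi(x_1)-\mathbb E\phi(x_0)$. Choosing $\phi=(\varepsilon^2-\|x-y\|^2)_+^2$ shows that $\omega=0$ almost everywhere near each $y$. Almost every trajectory enters one of these balls, so $\omega=0$ almost everywhere. This proves (6).

By (6), almost every trajectory has finite length and spends no time where $\Psi$ is nondifferentiable. The left side of (7) therefore equals $\mathbb E(\bar\zeta+b\cdot\nabla\Psi)_+(I_t)$. The conditional Jensen inequality completes the proof. $\square$

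### B.2 Reading Time from the State

Define the Lipschitz function
$$\theta(x)=1-\frac{\sqrt{2\pi}}{\sigma d}\sum_{\ell,j}(x_j^\ell)_-,$$
which equals $1$ on $M$.

> **Lemma B.2.** (i) For $2/V\le\delta<1$,
> $$\mathbb E\Big(\int_0^\tau a\,ds-\Lambda_\delta\Big)_+\le2\lambda e^{-\delta^2d/(16\pi)}.$$
> (ii) As $V\to\infty$, the following tend to zero, uniformly in $L$, $\sigma$, $\mu_1$ and $\ell$:
> $$\mathbb E|\theta(I_t)-t|^2,\qquad\mathbb E\sup_{s\le\tau}|\theta(X_s)-s|,\qquad\mathbb E\int_0^\tau\|A^\ell(X_s)-w(s)D^\ell(X_s)\|_1\,ds.$$
> In particular, $\tau\to1$ and $\int_0^\tau|a(X_s)-w(s)|\,ds\to0$ in $L^1$.

*Proof.* Let $S_1=1-\theta(x_0)$, and let $S_0$ be the same normalized sum restricted to the coordinates where $x_1$ vanishes. On those coordinates, the negative part of $I_t$ is $1-t$ times that of $x_0$. On the other coordinates it is at most this large, and it is nonincreasing in $t$. Hence
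$$(1-t)S_0\le1-\theta(I_t)\le(1-t)S_1,\qquad\tfrac d{dt}\theta(I_t)\ge S_0\ge0.\tag{8}$$
Given $x_1$, the variables $S_0$ and $S_1$ have means $1-1/V$ and $1$. Both are $\sqrt{2\pi/d}$-Lipschitz functions of $x_0/\sigma$.

**Part (i).** By Gaussian concentration, the event $\mathcal G=\{S_0\ge1-\delta,\ S_1\le1+\delta\}$ fails with probability at most $2e^{-\delta^2d/(16\pi)}$. Take
$$\Psi=\frac{\lambda}{1-\delta}\min\{1-\theta,\ (1+\delta)(1-t_A)\}.$$
By (8), $\Psi(I_t)$ is always nonincreasing. On $\mathcal G$, its derivative is at most $-\lambda$ for $t>t_A$. With $\zeta=w(t)$, the right side of (7) is therefore at most $\lambda\Pr[\mathcal G^c]$. The claim follows because $\Psi\le\Lambda_\delta$ everywhere and $\Psi=0$ on $M$.

**Part (ii).** Both $S_0$ and $S_1$ tend to $1$ in $L^2$, so (8) gives the first limit.

Write $\dot\theta=\frac d{ds}\theta(X_s)$. Since $\mathbb E\tau=1$ by (6) and $\mathbb E\theta(x_0)=0$, we have $\mathbb E\int_0^\tau(1-\dot\theta)\,ds=0$. Inequality (7) then gives
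$$\mathbb E\int_0^\tau|1-\dot\theta|\,ds=2\,\mathbb E\int_0^\tau(1-\dot\theta)_+\,ds\le2\,\mathbb E(1-S_0)_+\to0.$$
Together with $\theta(x_0)=1-S_1$, this proves the second limit.

For the third, replacing $A^\ell$ by $w(\theta)D^\ell$ costs at most $\mathbb E|w(t)-w(\theta(I_t))|$ by (6), and this tends to zero. Replacing $w(\theta(X_s))$ by $w(s)$ costs at most $2\lambda\,\mathbb E\sup_s|\theta(X_s)-s|$. $\square$

## C Theoretical Results

We drop the position index when it is clear.

### C.1 Proof of Proposition 3.1

**Step 1: Two identities.** Fix a trajectory with $T^\ell(x_0)=e_k$. Let $f$ solve the differential equation in (2), and let $g$ be a fixed point of the simplex. Since $f-g$ has zero sum,
$$-\frac d{ds}\|f-g\|^2=\langle f-g,A/f\rangle=a-\sum_j\frac{g_jA_j}{f_j}.\tag{9}$$
For two solutions $f$ and $\tilde f$,
$$\frac d{ds}\|f-\tilde f\|^2=\sum_j\frac{A_j(f_j-\tilde f_j)^2}{f_j\tilde f_j}\ge0.\tag{10}$$
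Equation (10) and the terminal condition give uniqueness. Equation (9) with $g=e_k$ gives (3).

**Step 2: Existence.** Choose $s_n\uparrow\tau$, and solve backward from interior points $f^{(n)}(s_n)\to e_k$. The function $U=-\sum_jA_j\log f^{(n)}_j$ satisfies
$$\dot U=-\sum_j\dot A_j\log f_j^{(n)}+\tfrac12\|\Pi(A/f^{(n)})\|^2\ge-C_nU,$$
where $C_n$ is the maximum of $|\dot A_j|/A_j$ over $j$ and $[0,s_n]$. So $U$ stays bounded backward in time, and $f^{(n)}$ stays interior on $[0,s_n]$.

By (9),
$$\|f^{(n)}(s)-e_k\|^2\le\|f^{(n)}(s_n)-e_k\|^2+\lambda(\tau-s).$$
Together with (10), this shows that $f^{(n)}$ is locally uniformly Cauchy. Its limit $f$ tends to $e_k$ at $\tau$.

Taking $g$ uniform in (9) gives $\int_0^{s_n}\sum_jA_j/f_j^{(n)}\,ds\le V(\lambda\tau+1)$. By Fatou's lemma, $f(s)$ is interior for almost every $s$. The backward solution from any such point stays interior, and it equals $f$ by (10). Hence $f$ solves (2). Setting $F^\ell(x_0)=f(0)$ defines a measurable map, which is consistent along trajectories by uniqueness.

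**Step 3: Stability.** The path $\tilde f=G^\ell(X_s)$ solves the equation in (2) with $R^\ell$ added to the right side. The computation in (10) gives $\frac d{ds}\|f-\tilde f\|\ge-\frac12\|R^\ell\|$. Integrate, and use (6) and $T(x_0)\sim\mu_1$. $\square$

### C.2 Proof of Theorem 3.2

**Part (i).** If $f_j\ge f_k$ for some $j\ne k$, then $\|f-e_k\|^2\ge(1-f_k)^2+f_k^2\ge\frac12$. By (3), all positions therefore decode correctly on the single event $\{\int_0^\tau a\,ds<\frac12\}$. Apply Markov's inequality to Lemma B.2(i).

**Part (ii), Step 1: The anchor cannot locate the replaced token.** Put
$$\eta=\int_0^\tau\max_\ell(a-A_1^\ell)\,ds.$$
By (6), $\mathbb E\eta$ is at most $\lambda$ times the success probability of the best estimator $\hat\ell(I_t)$ of the replaced position.

Fix $t<1$. Let $Q$ be the law of $I_t$ for the constant sequence, and let $P_\ell$ be its law when position $\ell$ is replaced. In units of the noise, $P_\ell$ is a mixture of shifts of $Q$ by vectors of length $\sqrt2\rho(t)$. Thus $\|dP_\ell/dQ\|_{L^2(Q)}\le e^{\rho(t)^2}$, and Cauchy–Schwarz gives
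$$\frac1L\sum_\ell P_\ell[\hat\ell=\ell]\le\frac{e^{\rho(t)^2}}L\sum_\ell Q[\hat\ell=\ell]^{1/2}\le\frac{e^{\rho(t)^2}}{\sqrt L}\to0.$$
Dominated convergence in $t$ gives $\mathbb E\eta\to0$. By (3), with probability tending to $1$, all positions with $T^\ell(x_0)=e_1$ decode to $e_1$.

**Step 2: The anchor erases the replaced token.** At the remaining position, $T^\ell(x_0)=e_k$ with $k\ne1$. Compare $f$ with the moving point
$$g=ve_1+(1-v)e_k,\qquad v(s)=\min\Big\{1,\Big(\tfrac12\int_s^\tau A_1\Big)^{1/2}\Big\}.$$
Where $v<1$, we have $\dot v=-A_1/(4v)$. Since $1-f_k\ge f_1$, we also have $\langle f-g,e_1-e_k\rangle\ge2(f_1-v)$. Adding the contribution of $\dot g$ to (9) yields
$$-\frac d{ds}\|f-g\|^2\le a-\frac{vA_1}{f_1}-\frac{(f_1-v)A_1}{v}=a+A_1-A_1\Big(\frac v{f_1}+\frac{f_1}v\Big)\le a-A_1.$$
Where $v=1$, the bound $a-A_1$ follows directly from (9). Both $f$ and $g$ end at $e_k$, so $\|f(0)-g(0)\|^2\le\eta$.

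By Lemma B.2(ii) and Step 1, $\int_0^\tau A_1\,ds\to\Lambda$ in probability. Therefore $v(0)\to\min\{1,\sqrt{\Lambda/2}\}>\frac12$, and this position also decodes to $e_1$ with probability tending to $1$. $\square$

### C.3 Proof of Theorem 4.1

We work along an arbitrary sequence of lengths and languages satisfying (4), which gives the stated uniformity. The position $\ell$ is uniformly random. We first bound the size of the denoiser.

> **Lemma C.1.** $\ \mathbb E\|D^\ell(I_t)\|^2\le1-\mathbb E\,r_\ell+o(1)$.

*Proof.* Put $Z=x_0/\sigma$ and $Y=T(x_0)$. Let $Y'\sim\mu_1$ and $Z'\sim\mathcal N(0,I_d)$ be independent of each other and of $Z$. Write $\mathbb E'$ for expectation over $Y'$, and $N$ for the number of positions where $Y$ and $Y'$ differ. For $\gamma>0$, define
$$\mathcal I(\gamma)=I(Y;\sqrt\gamma\,Y+Z'),\qquad B(\gamma)=-\mathbb E\log\mathbb E'e^{-\gamma N/2}.$$

**Step 1: A lower bound on the mutual information.** Since $\|Y-Y'\|^2=2N$,
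$$\mathcal I(\gamma)=-\mathbb E\log\mathbb E'\exp\big(\sqrt\gamma\,\langle Z',Y'-Y\rangle-\gamma N\big).$$
Summing over positions $i$, we have
$$\langle Z',Y'-Y\rangle\le\sum_{i:\,Y'^i\ne Y^i}\langle Z'^i,Y'^i\rangle+\sum_i|\langle Z'^i,Y^i\rangle|.$$
The second sum does not depend on $Y'$ and has mean at most $L$. Given $Y$ and $Y'$, the first is $\mathcal N(0,N)$. Jensen's inequality in $Z'$ therefore gives $\mathcal I(\gamma)\ge B(\gamma)-\sqrt\gamma\,L$.

**Step 2: An upper bound on the selected noise.** Let
$$\phi(Z,Y)=\tfrac12\sum_i\min\{\langle Z^i,Y^i\rangle_+^2,\gamma\}.$$
Changing one token changes $\phi$ by at most $\gamma/2$, so
$$\log\mathbb E'e^{\phi(Z,Y')}\ge\phi(Z,Y)+\log\mathbb E'e^{-\gamma N/2}.$$
For a standard normal $z$,
$$\mathbb Ee^{\min\{z_+^2,\gamma\}/2}=\tfrac12+\sqrt{\gamma/(2\pi)}+e^{\gamma/2}\Pr[z>\sqrt\gamma]\le e^{\sqrt\gamma}.$$
Since $Z$ and $Y'$ are independent, Jensen's inequality and Step 1 give
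$$\mathbb E\phi(Z,Y)\le B(\gamma)+\sqrt\gamma\,L\le\mathcal I(\gamma)+2\sqrt\gamma\,L.\tag{11}$$

**Step 3: Integration over noise levels.** The I-MMSE identity [12] states that $2\mathcal I(\gamma)=\int_0^\gamma\mathrm{mmse}$, where $\mathrm{mmse}(\gamma)$ is the least mean squared error in estimating $Y$ from $\sqrt\gamma\,Y+Z'$. Put $g=\sigma^2\gamma$ and $m(g)=\mathrm{mmse}(g/\sigma^2)/L$. Combining (11) with the trivial bound $\min\{u_\ell^2,g\}\le g$ gives
$$\mathbb E\min\{u_\ell^2,g\}\le\int_0^gm+\min\{g,\,4\sigma\sqrt g\}.\tag{12}$$

The function $h(g)=\sqrt g/(1+\sqrt g)$ is concave and satisfies
$$h(y)=\int_0^\infty\min\{y,g\}\,|h''(g)|\,dg,\qquad\int_0^\infty g\,|h''(g)|\,dg=1.$$
Integrate (12) against $|h''|$. Since $r_\ell=h(u_\ell^2)$ and $\sigma\to0$, dominated convergence gives
$$\mathbb E\,r_\ell\le\int_0^\infty m\,h'\,dg+o(1).$$
The substitution $t=h(g)$ corresponds to $\gamma=\rho(t)^2$. The integral is thus the least error per position in estimating $x_1$ from the pair $(I_t,t)$. It is at most $\mathbb E\|x_1^\ell-D^\ell(I_t)\|^2=1-\mathbb E\|D^\ell(I_t)\|^2$. $\square$

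We now prove the theorem. Write $T^\ell(x_0)=e_k$ and $r=r_\ell$. For random quantities, $o(1)$ means convergence to zero in probability.

**Step 1: Equations for the winning coordinate.** Let $\xi(s)=X^\ell_{s,k}$. By (6), Jensen's inequality and (4),
$$\mathbb E\int_0^\tau\dot\xi^2\,ds\le\mathbb E\|\dot I_t^\ell\|_\infty^2=O(1).\tag{13}$$
The identity $(1-t)\dot I_t=x_1-I_t$ gives
$$(1-\theta(x))\,b(x)+x-D(x)=\mathbb E\big[(t-\theta(I_t))\dot I_t\mid I_t=x\big].$$
Take the sup norm at position $\ell$ and integrate along the trajectory. By (6), Cauchy–Schwarz and Lemma B.2(ii), the result has vanishing mean.

Next, write $x_1^\ell=e_J$. By (6),
$$\mathbb E\int_0^\tau\sum_jD_j\,|X_{s,j}^\ell-\theta(X_s)|\,ds=\mathbb E|I^\ell_{t,J}-\theta(I_t)|\le\sigma+o(1).$$
Lemma B.2(ii) and (13) let us replace $\theta(X_s)$ by $s$ in both estimates. We obtain
$$|\tau-1|+\int_0^\tau|(1-s)\dot\xi+\xi-D_k|\,ds+\int_0^\tau D_k\,|\xi-s|\,ds=o(1).\tag{14}$$

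**Step 2: Solving the limiting equations.** We claim that
$$\int_0^\tau\big|D_k-\mathbf 1[s>r]\big|\,ds=o(1).\tag{15}$$
By (13), it suffices to prove this for deterministic sequences of paths along which $\int\dot\xi^2$ is bounded and the left side of (14) tends to zero. Extend $\xi$ and $D_k$ by $1$ after $\tau$. Along a subsequence, $\xi$ converges uniformly, while $\dot\xi$ and $D_k$ converge weakly in $L^2$. On $[0,1]$, the limits satisfy
$$(1-s)\dot{\bar\xi}=\bar D-\bar\xi,\qquad0\le\bar D\le1,\qquad\bar D\,(\bar\xi-s)=0,\qquad\bar\xi(1)=1.$$

The function $y=(\bar\xi-s)/(1-s)$ has derivative $(\bar D-1)/(1-s)^2\le0$. If $y$ became negative, then $\bar D$ would vanish from that time on. Then $\bar\xi$ would be proportional to $1-s$, contradicting $\bar\xi(1)=1$. Hence $y\ge0$.

While $y>0$ we have $\bar D=0$, so $y=\bar\xi(0)-s/(1-s)$. This reaches zero at $\bar r=\bar\xi(0)/(1+\bar\xi(0))$, which is the limit of $r$. Afterwards $y\equiv0$, which forces $\bar D=1$.

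Thus $\bar D=\mathbf 1[s>\bar r]$. Weak convergence of $[0,1]$-valued functions to an indicator implies $L^1$ convergence, and (15) follows.

**Step 3: The other coordinates.** The integral in (15) is at most $\tau$, which converges in $L^1$. So (15) also holds in expectation, and $\mathbb E\int_0^\tau D_k^2\,ds=1-\mathbb E\,r+o(1)$. By (6) and Lemma C.1,
$$\mathbb E\int_0^\tau\sum_{j\ne k}D_j^2\,ds=\mathbb E\|D^\ell(I_t)\|^2-\mathbb E\int_0^\tau D_k^2\,ds\le o(1).$$
Together with (15), this proves (i).

**Step 4: The confidence.** Put $\beta=\lambda(r-t_A)_+$. By (5), $r<\tau$ with probability tending to $1$. Part (i) and Lemma B.2(ii) give
$$\max_{j\ne k}\int_0^\tau A_j=o(1),\qquad\int_0^rA_k=o(1),$$
$$\int_0^ra=\beta+o(1),\qquad\int_0^\tau(a-A_k)=\beta+o(1).$$
Equation (2) reads $\frac d{ds}f_j^2=-A_j+cf_j$, where $c=V^{-1}\sum_iA_i/f_i\ge0$. Hence
$$f_j(0)^2\le f_j(s)^2+\int_0^sA_j.\tag{16}$$
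Letting $s\uparrow\tau$ shows that $\max_{j\ne k}f_j(0)=o(1)$. Since the coordinates sum to one, $\sum_{j\ne k}f_j(0)^2=o(1)$.

By (3), $(1-f_k(0))^2\le\beta+o(1)$. Thus $f_k(0)\ge(1-\sqrt\beta)_+-o(1)$.

For the reverse bound, fix $\varepsilon>0$ and suppose that $f_k(0)\ge\varepsilon$. Outside an event of vanishing probability, (16) gives $f_k\ge\varepsilon/2$ on $[0,r]$. Then (9) yields
$$\|f(0)-e_k\|^2\ge\int_0^r\Big(a-\frac{A_k}{f_k}\Big)ds=\beta-o(1).$$
Therefore $f_k(0)\le\max\{\varepsilon,\,1-\sqrt\beta\}+o(1)$. Since $\varepsilon$ is arbitrary and $F$ is bounded, (ii) follows. $\square$

### C.4 Proof of Corollary 4.2

**Upper bound.** We have $\rho(t+\varepsilon)\ge\rho(t)+\varepsilon/\sigma$ whenever $t+\varepsilon<1$. A union bound over tokens gives
$$\Pr[r_\ell>t_k+\varepsilon]\le\sum_je^{-(\rho(t_j)+\varepsilon/\sigma)^2/2}\le e^{-\varepsilon^2/(2\sigma^2)}\to0.$$
It therefore suffices to show that $\mathbb E\,r_\ell\ge\mathbb E\,t_k-o(1)$.

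**Lower bound.** Write $x_1^\ell=e_J$, and let $P$ be the posterior probability of the true token given $(I_t,t)$. Theorem 4.1(i), (6) and Jensen's inequality give
$$1-\mathbb E\,r_\ell=\mathbb E\|D^\ell(I_t)\|^2+o(1)\le\mathbb EP+o(1).$$
Since the positions are independent, Bayes' rule gives
$$P=W^{-1}\exp\big(-\tfrac12\rho(t_J)^2+\tfrac12\rho(t)^2+\rho(t)z\big).$$
Here $z=x^\ell_{0,J}/\sigma$ is standard normal, and $W$ is the likelihood ratio of $I_t^\ell$ against the pure noise $(1-t)x_0^\ell$. In particular, $\mathbb EW^{-1}=1$.

On $\{t\le t_J-\varepsilon\}$, the exponent is at most $\frac12(\rho(t)+|z|)^2-\frac12(\rho(t)+\varepsilon/\sigma)^2$, which tends to $-\infty$ in probability. Hence $\mathbb EP\le1-\mathbb E\,t_J+\varepsilon+o(1)$. The claim follows because $J$ and $k$ have the same law. $\square$

### C.5 Proofs of Proposition 5.2 and Theorem 5.1

**Proposition 5.2.** In round $n$, the conditional language is $p^{\otimes\mathcal R_n}$. For $\ell\in\mathcal R_n$, let $Y_n^\ell$ be the token that its unanchored map $T$ assigns to the fresh noise. Given the past, these tokens are independent with law $p$. Complete them with independent draws to an i.i.d. array $(Y_n^\ell)_{n\ge1,\,\ell\le L}$. Let $Y^\ell$ be the first term of $Y_1^\ell,Y_2^\ell,\dots$ that lies in $\mathcal H$. Then $Y\sim p(\cdot\mid\mathcal H)^{\otimes L}$.

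By the definition of $\alpha$,
$$j\in\mathcal H\iff t_j\le t_c\iff1-\sqrt{\lambda(t_j-t_A)_+}\ge\kappa.$$
By assumption, the tokens with $t_j$ in some fixed neighborhood of $t_c$ have vanishing mass. Apply Theorem 4.1(ii) and Corollary 4.2, which are uniform in the length $|\mathcal R_n|$. Apart from $o(L)$ positions in expectation, a position in $\mathcal R_n$ passes the threshold exactly when $Y_n^\ell\in\mathcal H$, and its argmax is then $Y_n^\ell$.

By the law of large numbers, $q|\mathcal R_n|+o(L)$ positions pass the threshold, with the error measured in $L^1$. The floor therefore adds only $o(L)$ positions in any round with $K-n+1\ge1/q$. This covers every round before $n_0=K+2-\lceil1/q\rceil$, and $n_0\le K$.

We may assume $n_0\ge1$, since otherwise the claim is trivial. Up to $o(L)$ exceptions, the output equals $Y^\ell$ at every position whose first visit to $\mathcal H$ occurs by round $n_0$. The other positions make up an expected fraction $(1-q)^{n_0}+o(1)$. $\square$

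**Theorem 5.1(i).** The hypothesis gives $1-\sqrt{\lambda(t^\star-t_A)_+}>\kappa$. By (5) and Theorem 4.1(ii), the first round commits the token $T^\ell(x_0)$ at an expected fraction $1-o(1)$ of positions, uniformly over languages. Committed tokens never change, and $T(x_0)\sim\mu_1$. Hence $\mathcal E_V\to0$.

**Theorem 5.1(ii).** Take $L=V$ and $\mu_1=p^{\otimes L}$, with $p_1=q$ and $p_j=(1-q)/(V-1)$ for $j\ge2$. Since $0<\alpha<1$, Proposition 5.2 applies with $\mathcal H=\{1\}$ for large $V$.

Tokens other than $1$ make up an expected fraction $1-q$ of the data, but at most $(1-q)^{K+2-\lceil1/q\rceil}+o(1)$ of the output. The difference is a lower bound on $\bar d$. Taking $q=1/2$ gives $\frac12-2^{-K}\ge\frac14$. Letting $K\to\infty$ and then $q\to0$ gives $1$. $\square$
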